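# THE NUMBER OF WEIGHTED LEAST DISTANCE PROBLEMS NEEDED FOR A MINIMAL ℓ^p-NORM SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonnegative solution of least $\ell^p$-norm of a linear system in $n$ unknowns can be approximated by solving least distance problems over the feasible set. We ask how many are needed when each has its own diagonal weights and is solved exactly. Fix $1<p<\infty$, $p\ne2$, and put $\theta=|p-2|/(2p+|p-2|)$ and $L=\log(1/\varepsilon)$. We give an algorithm that reaches relative error $\varepsilon\le1/2$ with $O_p(n^\theta L^{1-\theta})$ such problems if $L\le n$, and $O_p(n\log(2L/n))$ if $L>n$. It works on every nonempty closed convex set, with no nondegeneracy assumption. For $n\ge3$ and $\varepsilon$ below a threshold depending only on $p$, both orders are optimal among deterministic methods that handle all such sets and access them only through these subproblems.

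**Key words.** Least norms, Least distance programming, Duality, Smoothing, Oracle complexity.

## 1. Introduction

Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $1<p<\infty$, $p\neq2$. We study the problem

$$\operatorname{val}(K)=\min\{\|x\|_p \mid x\in K\}. \tag{P}$$

The motivating case is $K=\{x\mid Ax=b,\ x\ge0\}$. An *$\varepsilon$-solution* is a point $x\in K$ with $\|x\|_p\le(1+\varepsilon)\operatorname{val}(K)$.

For this case Bahi and Ross [4] gave an algorithm whose cycle consists of a Euclidean least distance problem, in the sense of Lawson and Hanson [10], and a dual update. They prove convergence, but no rate. Their method avoids second derivatives, which vanish or blow up at zero coordinates, and the sign constraints make such coordinates common. This leads us to ask how many least distance problems an $\varepsilon$-solution really costs.

We allow the variables to be rescaled in each subproblem. Our unit of cost, called an *LDP*, is therefore

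$$\min\Big\{\sum_i w_i(x_i-a_i)^2 \;\Big|\; x\in K\Big\},\qquad w_i>0,\ a\in\mathbb R^n. \tag{1.1}$$

All LDPs and real operations, including powers, are assumed exact.

For affine $K$, (1.1) is a weighted least squares problem and (P) is $\ell^p$-regression. Put $\theta=|p-2|/(2p+|p-2|)$. Adil, Kyng, Peng and Sachdeva [1] obtained the count $n^\theta$, up to logarithmic factors. For fixed $p>2$, the best bound in $n$ and $\varepsilon$ known to us is their $O(n^\theta\log(n/\varepsilon))$ [2]; see also [7]. For affine sets of small dimension, that dimension can replace $n$, up to logarithms [9]. We do not improve this refinement. For $p<2$, Li [11] proved superlinear convergence when the solution has no zero residual.

We determine the joint dependence on $n$ and $\varepsilon$. With $L=\log(1/\varepsilon)$, let

$$\mathcal B(n,\varepsilon)=\begin{cases}n^\theta L^{1-\theta},&L\le n,\\ n\log(2L/n),&L>n.\end{cases}$$

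Theorem 4.3 shows that $O_p(\mathcal B(n,\varepsilon))$ LDPs suffice for $\varepsilon\le 1/2$. For fixed $p$ this improves the bound of [2] by a factor of order at least $L^\theta$, and it permits inequality constraints. Theorem 5.3 gives a matching lower bound for deterministic methods, when $n\ge3$ and $\varepsilon\le\varepsilon_p$. The lower bound concerns methods for arbitrary closed convex sets. It is not claimed for affine sets or for the sets $\{Ax=b,\ x\ge0\}$ alone.

The saving comes from making the work at each scale depend only on how many coordinates of the solution lie near that scale. Summed over all scales, this number is $O(n)$.

Several ingredients are borrowed. The smoothing is a variant of that in [5]. Procedure 3.2 adapts iterative refinement [1], the energy argument of [6], and the reweighting and averaging of [7, 8]. Long steps between separated scales go back to Vavasis and Ye [14]. Our first lower bound uses the resisting chains of [12, 13]. Doubly logarithmic lower bounds for second-order oracles appear in [3].

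## 2. Main notation and duality

The letters $C,c$ denote positive constants that depend only on $p$ and may change from line to line. Let $1/p+1/q=1$, $r=\max(p,q)>2$ and $r'=\min(p,q)$. Then $\theta=(r-2)/(3r-2)$. Scalar functions act on vectors coordinatewise. We write $\varphi_0(t)=|t|^{r-2}t$, and $x^*$ for the solution of (P).

A vector $g$ *supports* $K$ at $x\in K$ if $\langle g,y-x\rangle\ge0$ for all $y\in K$. In that event we call

$$(z,v)=(x,g)\ \text{ if }p>2,\qquad (z,v)=(g,x)\ \text{ if }p<2$$

a *pair*. Thus for $p<2$ we work in the dual variable. If $p>2$, let $h$ equal $0$ on $K$ and $+\infty$ elsewhere. If $p<2$, let $h(z)=\sup_{y\in K}\langle -z,y\rangle$.

**Lemma 2.1.** *(a) $(z,v)$ is a pair if and only if $-v\in\partial h(z)$. Then $h(z)=0$ if $p>2$, and $h(z)=-\langle z,v\rangle$ if $p<2$. Any two pairs satisfy*

$$\langle v-\tilde v,z-\tilde z\rangle\le0. \tag{2.1}$$

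*(b) Solving an LDP is equivalent to finding the pair with $v=Wz+u$, for a given positive diagonal $W$ and vector $u$. This $z$ minimizes $h(z)+\frac12\langle Wz,z\rangle+\langle u,z\rangle$.*

*(c) The point $x^*$ belongs to a pair $(z^*,v^*)$ with $v^*=\varphi_0(z^*)$.*

*(d) The point $x$ of a pair is an $\varepsilon$-solution if*

$$0<\|z\|_r\|v\|_{r'}\le(1+\varepsilon)\langle z,v\rangle. \tag{2.2}$$

*Proof.* Part (a) is the usual description of the subdifferentials of indicator and support functions, together with their monotonicity. The solution of (1.1) is the unique point at which $g_i=w_i(x_i-a_i)$ supports $K$. This gives (b), with $W=\operatorname{diag}(w)$, $u=-Wa$ for $p>2$, and $W=\operatorname{diag}(w)^{-1}$, $u=a$ for $p<2$. For (c), take $g_i=|x_i^*|^{p-1}\operatorname{sgn}x_i^*$. Part (d) follows from $\langle g,x\rangle\le\langle g,x^*\rangle\le\|g\|_q\|x^*\|_p$. □

Condition (2.2) is a duality gap test of the kind used in [4].

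Define an even function $\psi$ by $\psi(0)=\psi'(0)=0$ and

$$\psi''(t)=\frac{r+1}{2r-1}\ \text{ on }[0,1-1/r],\qquad \psi''(t)=(r-1)t^{r-2}\ \text{ on }[1,\infty),$$

with $\psi''$ interpolated linearly in between. Its integral over $[0,1]$ is $1$, so $\psi'(t)=\varphi_0(t)$ for $|t|\ge1$. With $\mu(t)=\max(1,|t|)$ we have

$$\tfrac12\mu(t)^{r-2}\le\psi''(t)\le(r-1)\mu(t)^{r-2}. \tag{2.3}$$

For a *level* $\tau>0$, put $\varphi_\tau(t)=\tau^{r-1}\psi'(t/\tau)$ and

$$\omega(t)=\min(|t|,1/|t|),\qquad \nu_\tau(z)=\Big(\sum_i\omega(z_i/\tau)^2\Big)^{1/2},$$

where $\omega(0)=0$. The number $\nu_\tau(z)^2$ is a soft count of the coordinates of size about $\tau$. Since $\omega$ is 1-Lipschitz,

$$|\nu_\tau(z)-\nu_\tau(\tilde z)|\le\|z-\tilde z\|_2/\tau. \tag{2.4}$$

**Lemma 2.2.** *Let $B(s,t)=\psi(s)-\psi(t)-\psi'(t)(s-t)$.*

*(a) Both $B(t+d,t)$ and $B(t,t+d)$ lie between $c$ and $C$ times $\mu(t)^{r-2}d^2+|d|^r$.*

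*(b) $|\psi'(t)-\varphi_\rho(t)|\le C\omega(t)$ for $0\le\rho\le1$.*

*(c) If $|d|\le1/4$, then $|\psi'(t+d)-\psi'(t)-\psi''(t)d|\le C\omega(t+d)\mu(t)^{r-2}d^2$.*

*Proof.* (a) Let $M=\max(|t|,|t+d|)$. On a quarter of the segment from $t$ to $t+d$ the modulus is at least $M/2$. By Taylor's integral formula and (2.3), both expressions are comparable to $d^2\max(1,M)^{r-2}$. Also $\max(1,M)$ is comparable to $\mu(t)+|d|$.

(b) The two functions agree for $|t|\ge1$. Otherwise both have modulus at most $(r-1)|t|$.

(c) If $|t+d|\le1/4$ the left side vanishes, since $\psi$ is quadratic on $[-1/2,1/2]$. Otherwise $\omega(t+d)\ge1/(4\mu(t))$, and $\psi''$ has Lipschitz constant at most $C\mu(t)^{r-3}$ on the segment. □

Let $\Psi_\tau(z)=\tau^r\sum_i\psi(z_i/\tau)$ and $F_\tau=\Psi_\tau+h$. The function $F_\tau$ is strongly convex with modulus $\tau^{r-2}/2$. A point $z$ minimizes it exactly when $(z,\varphi_\tau(z))$ is a pair.

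After averaging points we may know only an upper bound $\eta\ge h(z)$. We therefore define the *gap* of such a couple $(z,\eta)$ at level $\tau$ by

$$E_\tau(z,\eta)=\tau^{-r}\big(\Psi_\tau(z)+\eta-\min F_\tau\big).$$

Dividing $z$ by $\tau$, $v$ by $\tau^{r-1}$ and function values by $\tau^r$ reduces any level to level 1.

At level 1, let $\bar z$ minimize $F_1$, and put $Q_z(d)=\sum_i\big(\mu(z_i)^{r-2}d_i^2+|d_i|^r\big)$. Optimality gives $F_1(z)-F_1(\bar z)\ge\sum_iB(z_i,\bar z_i)$. Hence, by Lemma 2.2(a),

$$Q_z(\bar z-z)\le C\,E_1(z,\eta). \tag{2.5}$$

## 3. Algorithm

The constants $\alpha,c_*,G_*,C_*$ below depend only on $p$. They are fixed in Lemmas 3.3 and 3.4.

**Algorithm 3.1**

**Step 0.** Find the point $x^0\in K$ of least Euclidean norm. If $x^0=0$, return it. Otherwise rescale $K$ so that $\|x^0\|_\infty=1/4$. Set $z=x^0$ if $p>2$, and $z=x^0/\psi''(0)$ if $p<2$. Set $\eta=h(z)$, $\tau_0=1$ and $k=0$.

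**Step 1.** With one LDP, find the pair $(z^k,v^k)$ such that
$$v_i^k=\varphi_{\tau_k}(z_i)+\varphi_{\tau_k}'(z_i)(z_i^k-z_i),\qquad i=1,\dots,n.$$

**Step 2.** If this pair satisfies (2.2), return its point $x$, in the original scale.

**Step 3.** Set $\nu_k=\nu_{\tau_k}(z^k)$ and
$$\tau_{k+1}=\tau_k\min\{1/2,\ \nu_k^{1/(r-1)}\},\qquad (z,\eta)=(z^k,h(z^k)),\qquad G=C_*(1+\nu_k^2).$$

**Step 4.** While $G>G_*$, update $(z,\eta)$ by Procedure 3.2 at level $\tau_{k+1}$, and replace $G$ by $(1-c_*)G$.

**Step 5.** Replace $k$ by $k+1$ and go to Step 1.

We state the procedure at level 1. Other levels are handled by scaling.

**Procedure 3.2.** The input is $(z,\eta)$ and $G>0$. Put $N=\lceil G^\theta\rceil$, $t_i^1=\mu(z_i)$ and
$$\ell(d)=h(z+d)-\eta+\langle\psi'(z),d\rangle .$$
For $j=1,\dots,2N$, write $\|d\|_{(j)}^2=\sum_i(t_i^j)^{r-2}d_i^2$ and do the following.

1. With one LDP, find the minimizer $d^j$ of $\ell(d)+\frac12\|d\|_{(j)}^2$. Denote the minimum by $-D_j$.
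2. Set $s_j=G/\max(G,D_j)$, $e^j=s_jd^j$ and $I_j=\{i\mid |e_i^j|>2t_i^j\}$.
3. For $i\in I_j$ set $(t_i^{j+1})^r=(t_i^j)^{r-2}(e_i^j)^2$. For other $i$ set $t_i^{j+1}=t_i^j$. Let $V_j=\sum_{i\in I_j}(t_i^{j+1})^r$.

Let $\mathcal J$ consist of $N$ indices with the smallest $V_j$. The output is
$$z^+=z+\frac\alpha N\sum_{j\in\mathcal J}e^j,\qquad \eta^+=\eta+\frac\alpha N\sum_{j\in\mathcal J}s_j\big(h(z+d^j)-\eta\big).$$

Every value of $h$ used here is supplied by Lemma 2.1(a). For $\alpha\le1$, convexity gives $\eta^+\ge h(z^+)$. The next two lemmas show that $G$ always bounds the gap. For the rest of Sections 3 and 4 we assume $0\notin K$.

**Lemma 3.3.** *There are $\alpha,c_*\in(0,1)$ such that $E_1(z,\eta)\le G$ implies $E_1(z^+,\eta^+)\le(1-c_*)G$.*

*Proof.* Write $E=E_1(z,\eta)$. Strong convexity gives

$$\ell(d)+\tfrac12\|d\|_{(j)}^2\ge-D_j+\tfrac12\|d-d^j\|_{(j)}^2. \tag{3.1}$$

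Since $\ell(0)\le0$, we get $\|d^j\|_{(j)}^2\le2D_j$. Thus $D_j\ge0$ and $\|e^j\|_{(j)}^2\le2G$.

We first bound the growth of the weights. Let $w_i,w_i'$ be the weights at steps $j$ and $j+1$, and define $D_{2N+1}$ in the same way as the other $D_j$. Add $\frac12\sum_i(w_i'-w_i)d_i^2$ to (3.1) and minimize over $d$. As $w_i/w_i'\le4^{-(r-2)/r}$ on $I_j$, this gives

$$D_j-D_{j+1}\ge\tfrac12\sum_iw_i(1-w_i/w_i')(d_i^j)^2\ge cV_j/s_j^2 .$$

Consequently

$$\sum_jV_j\le C\sum_js_j^2(D_j-D_{j+1})\le C\int_0^\infty\min(1,G/D)^2\,dD\le CG. \tag{3.2}$$

In particular $V_j\le CG/N$ for $j\in\mathcal J$.

Next we show that $\bar e=N^{-1}\sum_{j\in\mathcal J}e^j$ satisfies $Q_z(\bar e)\le CG$. The quadratic part is at most $2G$, by convexity and $t^j\ge t^1$. Let $f^j$ be the restriction of $e^j$ to $I_j$. Then
$$\|e^j-f^j\|_r^r\le2^{r-2}\|e^j\|_{(j)}^2\le CG,$$
so it remains to treat the average $\bar f$ of the $f^j$, $j\in\mathcal J$.

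Let $T_i$ be the largest $(t_i^{j+1})^r$ with $j\in\mathcal J$ and $i\in I_j$, or $0$ if there is none. For $i\in I_j$ we have $|f_i^j|^2\le(t_i^{j+1})^r$, because $t_i^j\ge1$. Each update multiplies $t_i^r$ by more than 4. Therefore $\sum_{j\in\mathcal J}|f_i^j|\le2\sqrt{T_i}$. Since $T_i\le CG/N$ and $\sum_iT_i\le CG$,

$$\|\bar f\|_r^r\le(2/N)^r\sum_iT_i^{r/2}\le CG\cdot G^{(r-2)/2}N^{-(3r-2)/2}\le CG .$$

This proves the bound on $Q_z(\bar e)$. Now $s_j\ell(d^j)\le-s_jD_j=-\min(D_j,G)$, so Lemma 2.2(a) gives

$$E_1(z^+,\eta^+)\le E-\frac\alpha N\sum_{j\in\mathcal J}\min(D_j,G)+C\alpha^2G. \tag{3.3}$$

If $E<G/2$, this is at most $3G/4$ for small $\alpha$.

Suppose $E\ge G/2$, and put $\bar d=\bar z-z$. Convexity of $\Psi_1$ gives $\ell(\bar d)\le-E$. If $t_i^j\ne t_i^1$, then $(t_i^j)^r$ is a term of an earlier sum $V_l$. Using $t^{r-2}d^2\le t^r+|d|^r$, (2.5) and (3.2), we obtain
$$\|\bar d\|_{(j)}^2\le Q_z(\bar d)+\sum_lV_l\le CG.$$
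Testing the $j$th minimization with $s\bar d$, $0\le s\le1$, yields $D_j\ge sE-Cs^2G$. Hence $D_j\ge cG$, and (3.3) is at most $(1-c\alpha+C\alpha^2)G$. A small fixed $\alpha$ completes the proof. □

**Lemma 3.4.** *For suitable $G_*$ and $C_*$, Step 1 is always entered with $E_{\tau_k}(z,\eta)\le G_*$. Moreover $\nu_k>0$ and*

$$|v_i^k-\varphi_\rho(z_i^k)|\le C\tau_k^{r-1}\omega(z_i^k/\tau_k)\qquad(0\le\rho\le\tau_k), \tag{3.4}$$

$$\nu_k\le C\nu_{\tau_k}(z^*). \tag{3.5}$$

*Proof.* In Step 0 we have $\|z\|_\infty\le1/2$, and every positive multiple of $x^0$ supports $K$ at $x^0$. So $(z,\psi'(z))$ is a pair and the gap is zero. We proceed by induction, scaling so that $\tau_k=1$.

Let $H=\operatorname{diag}\psi''(z)$, $\|d\|_H^2=\langle Hd,d\rangle$ and
$$e=\psi'(\bar z)-\psi'(z)-H(\bar z-z).$$
By (2.5), $\|\bar z-z\|_H^2\le CG_*$. For small $G_*$, Lemma 2.2(c) applies and gives
$$\|e\|_2\le CG_*\max_i\omega(\bar z_i)\le CG_*\min\{1,\nu_1(\bar z)\}.$$
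Here and below in this proof, $\nu_1(\cdot)$ is the function $\nu_\tau(\cdot)$ at level 1. Since $v^k-\psi'(\bar z)=H(z^k-\bar z)-e$, (2.1) and (2.3) imply

$$\|z^k-\bar z\|_H\le\sqrt2\,\|e\|_2\le CG_*\min\{1,\nu_1(\bar z)\}. \tag{3.6}$$

Fix $G_*$ so small that also $\|z^k-z\|_H\le1/6$. Then $\|z^k-z\|_\infty\le1/4$, and Lemma 2.2(c) gives $|v_i^k-\psi'(z_i^k)|\le C\omega(z_i^k)$. With Lemma 2.2(b), this proves (3.4). If $\nu_k=0$, then $z^k=v^k=0$, contrary to $0\notin K$.

Applying (2.1) to $(\bar z,\psi'(\bar z))$ and $(z^*,v^*)$, we get
$$\tfrac12\|\bar z-z^*\|_2^2\le\langle\psi'(\bar z)-\psi'(z^*),\bar z-z^*\rangle\le\langle\varphi_0(z^*)-\psi'(z^*),\bar z-z^*\rangle .$$
Lemma 2.2(b) gives $\|\bar z-z^*\|_2\le C\nu_1(z^*)$. Now (3.5) follows from (3.6) and two applications of (2.4).

Finally let $\rho=\min\{1/2,\nu_k^{1/(r-1)}\}$ be the next level. The vector $\varphi_\rho(z^k)-v^k$ is a subgradient of $F_\rho$ at $z^k$. By (3.4) its Euclidean norm is at most $C\nu_k$. Strong convexity gives
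$$E_\rho(z^k,h(z^k))\le C\nu_k^2\rho^{2-2r}\le C_*(1+\nu_k^2)$$
for a suitable $C_*$. By Lemma 3.3, Step 4 reduces this gap to at most $G_*$. □

## 4. Convergence

Let $0<\varepsilon\le1/2$ and $\tau_*=n^{-1/r}\|z^*\|_r$. We first find a level at which the algorithm must stop, and then count the cycles.

**Lemma 4.1.** *There is $c_0>0$ such that (2.2) holds whenever $\tau_k\le c_0\varepsilon\tau_*$.*

*Proof.* Put $e=v^k-\varphi_0(z^k)$. By (3.4),
$$\|e\|_{r'}\le Cn^{1/r'}\tau_k^{r-1}=C(\tau_k/\tau_*)^{r-1}\|z^*\|_r^{r-1}.$$
The inequality $(\varphi_0(s)-\varphi_0(t))(s-t)\ge2^{2-r}|s-t|^r$ and (2.1) give $\|z^k-z^*\|_r^{r-1}\le C\|e\|_{r'}$. For small $c_0$ it follows that $\|z^k\|_r\ge\|z^*\|_r/2$ and $\|e\|_{r'}\le(\varepsilon/3)\|z^k\|_r^{r-1}$. Then
$$\langle z^k,v^k\rangle\ge(1-\varepsilon/3)\|z^k\|_r^r,\qquad \|v^k\|_{r'}\le(1+\varepsilon/3)\|z^k\|_r^{r-1},$$
which implies (2.2). □

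Write $S_k=\nu_{\tau_k}(z^*)^2$ and $\Omega_k=\sum_i\omega(z_i^*/\tau_k)$. Each level is at most half the preceding one, so two geometric series give $\sum_k\omega(z_i^*/\tau_k)\le4$ for every $i$. Thus

$$\sum_kS_k\le\sum_k\Omega_k\le4n. \tag{4.1}$$

**Lemma 4.2.** *Let $M$ be the number of cycles that reach Step 3 and have $\tau_k\le\tau_*$. Then $M\le CL$ and $M\le Cn\log(2+L/n)$.*

*Proof.* By Lemma 4.1, the numbers $\log\tau_k$ in question lie in an interval $I$ of length at most $CL$. This gives the first bound.

Let $d_k$ be the distance from $\log\tau_k$ to the set $Z=\{\log|z_i^*|\mid z_i^*\ne0\}$. Then $\max_i\omega(z_i^*/\tau_k)=e^{-d_k}$, so (3.5) gives $\nu_k^2\le C_1\Omega_ke^{-d_k}$ for a constant $C_1$. By (4.1), at most $4C_1n$ cycles have $C_1\Omega_k>1$. Each of the others satisfies

$$\log\tau_k-\log\tau_{k+1}\ge\max\{\log2,\ d_k/(2r-2)\}\ge c(1+d_k). \tag{4.2}$$

The set $Z$ divides $I$ into at most $n+1$ subintervals. Consider one of length $\lambda$. For each integer $s\ge0$, its points whose distance $d$ to the nearer endpoint satisfies $2^s\le1+d<2^{s+1}$ are covered by two intervals of length at most $2^s$. These contain at most $C$ of the values $\log\tau_k$ obeying (4.2). The subinterval therefore contains at most $C\log(2+\lambda)$ such values. Summing, and using concavity of the logarithm, gives the second bound. □

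**Theorem 4.3.** *Let $1<p<\infty$, $p\ne2$, and $0<\varepsilon\le1/2$. For every nonempty closed convex $K\subset\mathbb R^n$, Algorithm 3.1 returns an $\varepsilon$-solution after at most $C\,\mathcal B(n,\varepsilon)$ exact LDPs and $Cn\,\mathcal B(n,\varepsilon)$ other real operations. The constant $C$ depends only on $p$.*

*Proof.* Correctness follows from Lemmas 2.1(d) and 4.1. In Step 4 the values of $G$ decrease geometrically, and a call with $G>G_*$ costs $2\lceil G^\theta\rceil\le CG^\theta$ LDPs. By (3.5), cycle $k$ costs at most $C(1+S_k^\theta)$.

After the rescaling in Step 0, $\|x^*\|_p\ge\|x^0\|_2/\sqrt n\ge1/(4\sqrt n)$. Since $\|z^*\|_r=\|x^*\|_p^{\min(1,p-1)}$, we have $\tau_*\ge1/(4n)$. So at most $C\log(2n)$ cycles have $\tau_k>\tau_*$. For these,
$$S_k\le\|z^*\|_2^2/\tau_k^2\le n(\tau_*/\tau_k)^2,$$
and summing a geometric series bounds their total cost by $Cn^\theta$.

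Step 0 and the last cycle cost one LDP each. By (4.1) and Hölder's inequality, the remaining $M$ cycles cost at most
$$C\big(M+n^\theta M^{1-\theta}\big).$$
For $L\le n$, use $M\le CL$. For $L>n$, use $n^\theta M^{1-\theta}\le n+M$ and the second bound of Lemma 4.2. The other work is $O(n)$ operations per LDP. □

## 5. Lower bounds

A *deterministic method* chooses each LDP as a function of the solutions of the earlier ones. It has no other information on $K$, and its other computations are unrestricted. Let $\mathcal N_p(n,\varepsilon)$ be the least $N$ for which some such method finds an $\varepsilon$-solution within $N$ LDPs for every nonempty closed convex $K\subset\mathbb R^n$.

To prove $\mathcal N_p(n,\varepsilon)>N$, it suffices to construct, for each method, two sets that give the same $N$ answers and whose values differ by a factor greater than $1+\varepsilon$. Such sets have no common $\varepsilon$-solution.

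**Lemma 5.1.** *There are $\varepsilon_p,c_1>0$, depending only on $p$, such that $\mathcal N_p(n,\varepsilon)\ge c\,n^\theta L^{1-\theta}$ whenever $\varepsilon\le\varepsilon_p$ and $L\le c_1n$.*

*Proof.* Let $N\ge T$ be integers, with $T$ larger than a suitable constant. Put $\gamma=1-1/T$ and $H=\lceil(2T)^{2r/(r-2)}\rceil$. Since $H\ge4T^2$, for large $T$ we have

$$4HT\gamma^H\le1. \tag{5.1}$$

*Construction.* Write the $k$th LDP as $v=W^kz+u^k$, as in Lemma 2.1(b). After the method stops, append arbitrary LDPs until there are $N+T$. At step $k$ we use $2H+1$ new coordinates.

First take the $2H$ unused coordinates with the largest entries of $W^k$. Choose $\sigma_k$ supported on them such that
$$\|\sigma_k\|_r=\gamma^{k-1},\qquad\|\sigma_k\|_2\ge T\gamma^{k-1},\qquad\langle u^j,\sigma_k\rangle=0\quad(\max(0,k-H)<j\le k).$$
To obtain it, take an extreme point of the section of $[-1,1]^{2H}$ by these at most $H$ homogeneous equations. At least $H$ of its entries are $\pm1$. The ratio of its $\ell^2$-norm to its $\ell^r$-norm is thus at least $H^{1/2}(2H)^{-1/r}\ge T$, and we rescale it.

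Among the coordinates still unused, let $i$ maximize $|u_i^k|$, and call the maximum $M_k$. Let $\pi_k$ have the single nonzero entry $\pm T\gamma^{k-1}$ at $i$, with $\langle u^k,\pi_k\rangle\le0$. Put
$$y_k=2\sum_{j<k}\sigma_j+\sigma_k+\pi_k,$$
$$K_k=\begin{cases}\operatorname{conv}(y_1,\dots,y_k),&p>2,\\ \{x\mid\langle y_j,x\rangle\ge1\text{ for }j\le k\},&p<2.\end{cases}$$
The $y_j$ are linearly independent, so $K_k$ is nonempty. We answer the $k$th LDP with its solution on $K_k$.

*Consistency.* Let $(z,v)$ be the pair of this answer. In both cases $z=\sum_{j\le k}\lambda_jy_j$ with $\lambda_j\ge0$. For $j>k$,
$$y_j-y_k=\sigma_k-\pi_k+2\sum_{k<l<j}\sigma_l+\sigma_j+\pi_j .$$
The supports are disjoint and $\sigma_k$ carries the larger weights. Hence
$$\langle W^kz,y_j-y_k\rangle=\lambda_k\big(\langle W^k\sigma_k,\sigma_k\rangle-\langle W^k\pi_k,\pi_k\rangle\big)\ge0 .$$
The orthogonality conditions, the bound $\|\sigma_l\|_1\le2H\gamma^{l-1}$ and (5.1) give
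$$\langle u^k,y_j-y_k\rangle\ge M_k\gamma^{k-1}\big(T-T\gamma-4HT\gamma^H\big)\ge0 .$$
So $\langle v,y_j\rangle\ge\langle v,y_k\rangle$. For $p>2$, the vector $v$ therefore supports every later set at $z$. For $p>2$ the answer thus stays optimal. For $p<2$ it also stays optimal, because the point $v$ belongs to every later, smaller set. In particular $K_N$ and $K_{N+T}$ give the same first $N$ answers.

*Values.* Let $\Gamma_k$ be the minimum of $\|y\|_r^r$ on $\operatorname{conv}(y_1,\dots,y_k)$; it is nonincreasing in $k$. Then $\operatorname{val}(K_k)=\Gamma_k^{1/r}$ for $p>2$. For $p<2$ the minimax theorem gives $\operatorname{val}(K_k)=\Gamma_k^{-1/r}$. For convex coefficients $\lambda_j$, put $\Lambda_j=\sum_{l\ge j}\lambda_l$. Then
$$\Big\|\sum_j\lambda_jy_j\Big\|_r^r=\sum_j\gamma^{(j-1)r}\big[T^r\lambda_j^r+(\Lambda_j+\Lambda_{j+1})^r\big].$$
It follows that

$$\Gamma_{k+1}=\min_{0\le s\le1}\big[T^r(1-s)^r+(1+s)^r+\gamma^rs^r\Gamma_k\big], \tag{5.2}$$

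and that, for $k\le T$,
$$3^{-r}T^rk^{1-r}\le\Gamma_k\le T^rk^{1-r}+2^rk.$$
Taking $k_0=\lfloor cT\rfloor$ with $c$ small, we obtain $\Gamma_T+T\le\Gamma_{k_0}\le CT$.

For $k\ge k_0$, the minimizer $s$ in (5.2) satisfies $T^r(1-s)^{r-1}\le2^{r-1}+\Gamma_k\le CT$. Thus $s\ge1-C/T$. Using the same $s$ in the formula for $\Gamma_{k+T+1}$ gives
$$\Gamma_{k+1}-\Gamma_{k+T+1}\ge\gamma^rs^r(\Gamma_k-\Gamma_{k+T})\ge e^{-C/T}(\Gamma_k-\Gamma_{k+T}).$$
Hence $\Gamma_N-\Gamma_{N+T}\ge Te^{-CN/T}$. Since $\Gamma_{N+T}\le CT$, the two values differ by a factor at least $1+ce^{-CN/T}$.

Take $N=\lfloor c_2LT\rfloor$ with $c_2$ small. If $\varepsilon_p$ is small enough, then $N\ge T$ and this factor exceeds $1+\varepsilon$. The construction uses $(N+T)(2H+1)\le C_2LT^{1/\theta}$ coordinates. We may therefore take $T=\lfloor(n/(C_2L))^\theta\rfloor$, which is large enough when $c_1$ is small. □

At higher accuracy we force several LDPs for every two coordinates.

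**Lemma 5.2.** *Let $n\ge3$, $m=\lfloor(n-1)/2\rfloor$, and let $J\ge1$ be an integer. There is $C_3$, depending only on $p$, such that $L\ge C_3n8^J$ implies $\mathcal N_p(n,\varepsilon)>mJ$.*

*Proof.* Put $N=mJ$. For a small constant $c_3$ let
$$\delta_1=c_34^{-J},\qquad\delta_{k+1}=\delta_k^4,\qquad\kappa=\delta_{J+1}.$$
Split $u\in\mathbb R^{2m}$ into blocks $u_{(1)},\dots,u_{(m)}\in\mathbb R^2$, and put
$$|u|^2=\sum_l\kappa^{2l}\|u_{(l)}\|_2^2,\qquad P(u)=\sum_l4^{-lJ}\kappa^{2l}\|u_{(l)}\|_2^2 .$$
To $\xi\in[1,2]^{2m}$ associate $x$ with $x_{(l)}=\rho_l\xi_{(l)}$, where $p^22^p\rho_l^p=4^{-lJ}\kappa^{2l}$.

*Construction.* Start with $y^0=(3/2,\dots,3/2)$ and $\beta_0=1$. For $j=(l-1)J+k\le N+1$, with $1\le k\le J$, put
$$R_j=5\kappa^l\delta_k,\qquad\beta_j=\beta_{j-1}+23\cdot4^{-j}R_j^2 .$$
For $j\le N$, the point $y^j$ will be obtained from $y^{j-1}$ by adding one of $0,\delta_k,2\delta_k,3\delta_k$ to each coordinate of block $l$. We set $y^{N+1}=y^N$. All coordinates stay in $[3/2,7/4]$, and $|y^j-y^{j-1}|\le R_j$. Define
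$$\Phi_j(\xi)=\beta_j+P(\xi-y^j)+4^{-j}|\xi-y^j|^2,$$
$$K_j=\Big\{(x,t)\ \Big|\ \xi\in[1,2]^{2m},\ t\ge0,\ \|x\|_p^p+t^p\ge\max_{0\le i\le j}\Phi_i(\xi)\Big\}.$$
If $n=2m+2$, the remaining coordinate is set to zero.

These closed sets are convex. Indeed, $\Theta=\Phi_j-\|x\|_p^p$ is separable in $\xi$. If $\lambda_i$ is the coefficient of $\xi_i^2$ in $\Phi_j$, the choice of $\rho_l$ gives
$$\partial_i^2\Theta\ge\lambda_i,\qquad|\partial_i\Theta|\le3\lambda_i,\qquad\Theta\ge1-\sum_i\lambda_i .$$
For small $c_3$ we have $\sum_i\lambda_i\le1/10$, so $\sum_i(\partial_i\Theta)^2/\partial_i^2\Theta\le\Theta$. By the Cauchy–Schwarz inequality $\log\Theta$ is convex, and hence so is $\Theta^{1/p}$.

*Localization.* Put $u=\xi-y^{j-1}$ and $d=y^j-y^{j-1}$. Since $d$ is supported in block $l$ and $j\le lJ$, the number $4^j(P(u-d)-P(u))$ has modulus at most $|u|^2+2R_j^2$. Also $0\le|u-d|^2\le2|u|^2+2R_j^2$. Hence

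$$21R_j^2-5|u|^2\le4^j(\Phi_j-\Phi_{j-1})\le27R_j^2-|u|^2. \tag{5.3}$$

For $j\le N$ let $U_j=\{\xi\mid|\xi-y^j|\le6R_{j+1}\}$. For $j\ge1$ we have $R_{j+1}\le5\kappa^l\delta_k^4\le R_j/6$, and so
$$U_j\subset\{\xi\mid|\xi-y^{j-1}|\le2R_j\}\subset U_{j-1}.$$
By (5.3), $\Phi_j$ strictly exceeds all earlier $\Phi_i$ on $U_j$, and all later ones outside $U_j$. Evaluating at $y^j$ shows that $\operatorname{val}(K_j)^p=\beta_j$ for $j\le N+1$. Also, an LDP solution on $K_j$ with $\xi\notin U_j$ remains the solution on all later sets.

*Choice of $y^j$.* We claim that, once the $j$th LDP is posed, $y^j$ can be chosen so that its solution on $K_j$ has $\xi\notin U_j$. Number the coordinates of block $l$ as $1,2$, and put $\delta=\delta_k$ and $b_i=a_i/\rho_l$. Of the four allowed values of $y_i^j$, at least three are at distance at least $\delta/2$ from $b_i$. Fix one such value for $y_2^j$, and consider three such values $s_1<s_2<s_3$ for $y_1^j$.

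Suppose all three choices give solutions with $\xi\in U_j$. For each, $|\xi_i-y_i^j|\le30\delta^4$ for $i=1,2$. When only these two coordinates vary, the only constraint that can be active is $\|x\|_p^p+t^p-\Phi_j\ge0$. Since $4^J\delta\le1$, its partial derivatives in $\xi_1,\xi_2$ are
$$p\rho_l^p(y_i^j)^{p-1}(1+O(\delta^3)).$$
Those of the LDP objective are
$$2w_i\rho_l^2(y_i^j-b_i)(1+O(\delta^3)).$$
The implied constants depend only on $p$. Both gradients are nonzero, so by the multiplier rule they are proportional. Thus
$$s-b_1=Ds^{p-1}\big(1+O(\delta^3)\big)\qquad(s=s_1,s_2,s_3),$$
with the same $D\ne0$ for all three values. Take second divided differences. The nodes are at least $\delta$ apart, so
$$0=\tfrac12(p-1)(p-2)\zeta^{p-3}+O(\delta)$$
for some $\zeta\in[1,2]$. This is false for small $c_3$, and the claim follows.

With these choices, $K_N$ and $K_{N+1}$ give the same $N$ answers. We have $\beta_N\le2$, $\log(1/\kappa)\le C8^J$ and
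$$\beta_{N+1}-\beta_N\ge4^{-N-1}\kappa^{2m+2}\delta_1^2.$$
The two values therefore differ by a factor at least $1+\exp(-Cn8^J)$, which exceeds $1+\varepsilon$ when $C_3$ is large. □

**Theorem 5.3.** *Let $1<p<\infty$, $p\ne2$. There are $c,C,\varepsilon_p>0$, depending only on $p$, such that for all $n\ge3$ and $0<\varepsilon\le\varepsilon_p$, the deterministic complexity over closed convex sets satisfies*
$$c\,\mathcal B(n,\varepsilon)\le\mathcal N_p(n,\varepsilon)\le C\,\mathcal B(n,\varepsilon).$$

*Proof.* The upper bound is Theorem 4.3, and Lemma 5.1 gives the lower bound for $L\le c_1n$.

Let $L>c_1n$. If $c_1n\ge\log(1/\varepsilon_p)$, monotonicity in $\varepsilon$ and Lemma 5.1 give $\mathcal N_p\ge cn$. Otherwise $n$ is bounded in terms of $p$, and the same inequality follows from $\mathcal N_p\ge1$. This suffices while $L\le64C_3n$. For larger $L$, apply Lemma 5.2 with $J=\lfloor\log_8(L/(C_3n))\rfloor$. □

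## 6. Conclusion

For fixed $p\ne2$, $n\ge 3$ and small $\varepsilon$, the deterministic cost of (P) over closed convex sets has order $n^\theta L^{1-\theta}$ weighted least distance problems until the number of correct digits is about $n$. Beyond that point the order is $n\log(2L/n)$. One algorithm attains both orders. In particular it finds the nonnegative minimal $\ell^p$-norm solution of $Ax=b$ to relative error $\varepsilon$ in the norm, within a number of subproblems that does not depend on $A$, on $b$, or on which coordinates of the solution vanish.

We have not tracked the dependence of the constants on $p$, analyzed rounding errors, or tested the algorithm numerically. We also leave open whether randomization lowers the count, and whether the first lower bound holds for the sets $\{Ax=b,\ x\ge0\}$ alone.
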